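# Lower Bounds for Federated Learning via Hidden Gradient Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence analyses in Federated Learning (FL) usually bound the variance of the stochastic gradient. The analysis of FedSAM by Qu et al. (2022) bounds only the variance of its *direction*, and states rates in which noise is a lower-order effect. For a single client, accurate directions do remove the cost of noise. We show that this benefit does not survive data heterogeneity. First, under the directional assumption alone, every algorithm has an error floor proportional to the heterogeneity $\sigma_g$. Second, suppose that the ordinary variance is at most $\sigma^2$ and that every stochastic gradient points *exactly* along its client's true gradient. With seven or more clients, finding an $\epsilon$-stationary point still takes $\tilde\Omega(L\Delta\sigma^2/\epsilon^4)$ queries, once $\epsilon$ is a polylogarithmic factor below $\min\{\sigma_g,\sqrt{L\Delta}\}$. Here $L$ is the smoothness constant and $\Delta$ is the initial gap. The bound covers all randomized algorithms, allows unlimited communication and sample reuse, and is tight up to logarithms.

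## 1 Introduction

In FL, $N$ clients minimize the average $F$ of their losses $F_i$ using stochastic gradients. The difficulty comes from sampling noise within a client and from distribution shift across clients. Most convergence bounds charge for these in separate terms.

Qu et al. (2022) introduced FedSAM and its momentum version MoFedSAM, which use Sharpness Aware Minimization (SAM) for local training. Since SAM normalizes its ascent step, they measure noise by the variance $\sigma_l^2$ of the normalized stochastic gradient. After $R$ rounds of $K$ local steps, their full-participation bound for FedSAM has a leading term of order $(RKN)^{-1/2}$ that contains no noise parameter. The noise first appears at order $R^{-3/2}$.

**Motivation.** One might expect even more from this assumption. For one client and $\sigma_l\le1$, normalized SGD finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ queries, whatever the variance. The usual $\Omega(\epsilon^{-4})$ lower bound does not apply, because its noise rotates the gradient. The extreme case $\sigma_l=0$ looks easy for several clients too. One query per client then determines $\nabla F(w)$ up to $N$ positive scalars, however large the dimension. We ask whether these few scalars can carry the whole difficulty of stochastic non-convex optimization.

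**Contributions.**

(1) Under the three assumptions of Qu et al. (2022), no algorithm has worst-case error tending to zero. For even $N$ and a large initial gap, we determine the floor within a factor $\sqrt2$. For exact directions it equals $\sigma_g$.

(2) Our main result adds a variance bound and takes $\sigma_l=0$. For $N\ge7$, every algorithm using $n$ queries has worst-case expected gradient norm
$$\tilde\Omega\Big(\min\big\{\sqrt{L\Delta},\ \sigma_g,\ (L\Delta\sigma^2/n)^{1/4}\big\}\Big).$$
The better of direction averaging and plain SGD is therefore optimal in its dependence on noise, up to logarithms.

(3) The same construction gives an $\tilde\Omega(n^{-1/3})$ bound under mean-square smoothness. Exact directions thus do not improve the exponent of variance reduction either.

**Related work.** The closest work is Arjevani et al. (2023), who prove $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ bounds by randomly deleting one coordinate of the gradient. We borrow their Bernoulli noise, progress counter and rescaling. The use of a monotone chain comes from Carmon et al. (2020), and our soft minimum smooths the maximum of shifted coordinates of Nemirovski and Yudin (1983). Later lower bounds treat distributed problems (Patel et al., 2022), growing variance (Fazla et al., 2026) and generalized smoothness (Liang and Luo, 2026). To our knowledge, no earlier $\epsilon^{-4}$ bound holds when each client's gradient direction is exact.

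Safaryan and Richtárik (2021) obtain fast single-machine rates from reliable gradient signs, and our upper bound is a Euclidean analogue of their argument. They also observe that sign methods cannot detect a rescaling of client losses. Chen et al. (2020) show that sign and median methods can fail under heterogeneity. These negative results concern particular methods, whereas our algorithms see the sampled lengths and may use them in any way. The floors of Si and Yun (2023) and Adly and Le (2026) have a different cause, namely a fixed SAM radius.

## 2 Preliminaries and Algorithms

### 2.1 FedSAM Algorithm and Query Model

Client $i$ has a differentiable sample loss $F_i(w,\xi)$ on $\mathbb R^d$, with $F_i(w)=\mathbb E F_i(w,\xi)$ and $\nabla F_i(w)=\mathbb E\nabla F_i(w,\xi)$. The global loss $F=\frac1N\sum_iF_i$ satisfies $F(0)-\inf F\le\Delta$.

Each client owns a sequence of independent samples. A *query* names a client, the index of one of its samples, and a point $w$. It returns the value and gradient of that sample loss at $w$. An algorithm makes $n$ adaptive, possibly randomized queries and outputs any point $\hat w$. It may reuse samples, and all answers are shared at once.

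A local step of FedSAM is
$$w\leftarrow w-\eta_l\nabla F_i\big(w+\rho g/\|g\|,\xi\big),\qquad g=\nabla F_i(w,\xi).$$
Hence FedSAM and MoFedSAM, with any hyperparameters, are algorithms with $n\le2RKN$. A guarantee averaged over rounds corresponds to outputting a random iterate.

### 2.2 Direction Averaging Algorithm

Start from $w^0=0$. In round $r$, sample a uniformly random set $\mathcal S^r$ of $S\ge1$ clients, obtain a fresh stochastic gradient $g_i^r$ at $w^r$ from each, and set
$$w^{r+1}=w^r-\frac{\eta}{S}\sum_{i\in\mathcal S^r}\frac{g_i^r}{\|g_i^r\|},\tag{1}$$
with $0/0=0$. This is the standard normalized method, which we use as a benchmark.

## 3 Theoretical Analysis

The following conditions are imposed for all $i$ and $w$.

**Assumption 1** (Smoothness). $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Bounded heterogeneity). $\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_g$.

**Assumption 3** (Bounded variance of the direction). If $\nabla F_i(w)\ne0$, then $\nabla F_i(w,\xi)\neq0$ almost surely and
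$$\mathbb E\left\|\frac{\nabla F_i(w,\xi)}{\|\nabla F_i(w,\xi)\|}-\frac{\nabla F_i(w)}{\|\nabla F_i(w)\|}\right\|^2\le\sigma_l^2 .$$

These are the assumptions of Qu et al. (2022). They phrase the first for the SAM-perturbed losses, but also apply it to $F_i$ in their proofs. They require the second only along the iterates. For $\sigma_l^2<2$, define $\alpha\in[0,\pi/2)$ by $\cos\alpha=1-\sigma_l^2/2$.

The *minimax error* $\mathcal E_n$ is the infimum over $n$-query algorithms of the supremum of $\mathbb E\|\nabla F(\hat w)\|$ over instances, of any dimension, that satisfy the assumptions in force. The proofs for this section are in Appendix B.

### 3.1 Convergence Analysis of Direction Averaging

**Theorem 3.1.** Let Assumptions 1–3 hold with $\sigma_l^2<2$, and let $\eta=\sqrt{2\Delta/(LR)}$. Then (1) satisfies
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w^r)\|\le\frac{\sigma_g+\sqrt{2L\Delta/R}}{\cos\alpha}.$$

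For $\sigma_g=0$ and $\sigma_l\le1$, this is the rate of noiseless gradient descent.

### 3.2 Error Floor of All Algorithms

**Theorem 3.2.** Let $N$ be even and $\sigma_l^2<2$. Under Assumptions 1–3, for every $n$ and every $0<G\le\sigma_g\max\{1,\tan\alpha\}$,
$$\mathcal E_n\ge G\Big(1-\frac{2G^2}{L\Delta}\Big).$$

**Remark 3.3.** Let $n\to\infty$ and then $\Delta\to\infty$. The limit of $\mathcal E_n$ lies between $\sigma_g\max\{1,\tan\alpha\}$ and $\sigma_g/\cos\alpha$. These differ by a factor of at most $\sqrt2$, and both equal $\sigma_g$ when $\sigma_l=0$.

**Remark 3.4.** The bounds in Theorems 3.1 and 4.1 of Qu et al. (2022) tend to zero with $R$, so they cannot hold uniformly under Assumptions 1–3 alone. Reading their statements in terms of perturbed losses does not change this. In our example with $\sigma_l=0$, each $F_i$ is a monotone function of one coordinate. The perturbed loss $\max_{\|\delta\|\le\rho}F_i(w+\delta)$ is then a translate of $F_i$. It is $L$-smooth, and its gradient is within $L\rho$ of $\nabla F_i$, where $\rho\to0$ in those theorems.

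## 4 Exact Directions with Bounded Variance

The natural repair is to add the usual variance bound.

**Assumption 4** (Bounded variance). $\mathbb E\|\nabla F_i(w,\xi)-\nabla F_i(w)\|^2\le\sigma^2$.

SGD now converges, and the question is whether Assumption 3 still helps below the floor. The example behind Theorem 3.2 cannot answer this, because a single informative sample solves it.

### 4.1 Idea of the Construction

We split $w$ into $T$ blocks of $\ell=O(\log n)$ coordinates. Each block has a secret sign pattern, viewed as a path in a binary tree. Every node of the tree has a smooth step function. The global loss contains only the steps on the secret path, and these lead the block into its secret orthant.

The clients, however, hold the steps of *all* nodes. A step has mean weight 2 on the secret path and 1 elsewhere, and noiseless clients cancel the common weight 1. The extra weight is present only in a fraction $p$ of the samples. Learning a block therefore takes about $1/p$ queries, and the blocks must be learned in order.

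For its direction to be exact, a client must have no other source of gradient wherever one of its steps varies. We arrange this in two stages. A three-coloring of the tree separates overlapping steps. A periodic correction, used in two phases, then flattens the rest of the client's loss while keeping the heterogeneity independent of $T$. This gives six groups of noisy clients and one noiseless group.

### 4.2 Lower Bound and Minimax Rate

The proofs are in Appendix C.

**Theorem 4.1.** There is an absolute constant $c>0$ such that the following holds for all $N\ge7$, $n\ge2$ and $L,\Delta,\sigma,\sigma_g>0$. Impose Assumptions 1–4 with $\sigma_l=0$.

(a) We have
$$\mathcal E_n\ge\frac{c\,\epsilon_n}{\log^{5/2}n},\qquad \epsilon_n:=\min\Big\{\sqrt{L\Delta},\ \sigma_g,\ \Big(\frac{L\Delta\sigma^2}{n}\Big)^{1/4}\Big\}.$$

(b) If we also impose $\mathbb E\|\nabla F_i(w,\xi)-\nabla F_i(w',\xi)\|^2\le L^2\|w-w'\|^2$ for all $i,w,w'$, then
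$$\mathcal E_n\ge\frac{c}{\log^{5/2}n}\min\Big\{\sqrt{L\Delta},\ \sigma_g,\ \frac{L\Delta}{\sigma},\ \Big(\frac{L\Delta\sigma}{n}\Big)^{1/3}\Big\}.$$

The hard instances have dimension $O(n\log n)$. Their sample losses are infinitely differentiable and bounded below.

**Corollary 4.2.** Let $N\ge7$, $n\ge 2$, $\sigma_l\le1$ and $\sigma_g\le\sigma$. Under Assumptions 1–4,
$$\Omega\Big(\sqrt{\frac{L\Delta}{n}}+\frac{\epsilon_n}{\log^{5/2}n}\Big)\le\mathcal E_n\le O\Big(\sqrt{\frac{L\Delta}{n}}+\epsilon_n\Big).$$
With $R$ rounds of full participation and $K$ queries per client per round, error $O(\sqrt{L\Delta/R}+\epsilon_{RKN})$ is attainable, even if $\sigma_g>\sigma$.

**Remark 4.3.** When $\sigma_g\le\min\{\sigma,\sqrt{L\Delta}\}$, the optimal error has three phases, up to logarithms. It falls as $n^{-1/2}$ until $n\approx L\Delta/\sigma_g^2$. It stays at $\sigma_g$ until $n\approx L\Delta\sigma^2/\sigma_g^4$. It then falls as $n^{-1/4}$, as if nothing were assumed about directions.

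**Remark 4.4.** For large $R$, part (a) and Jensen's inequality give the worst-case bound
$$\mathbb E\|\nabla F(\hat w)\|^2=\tilde\Omega\big(\sigma\sqrt{L\Delta/(RKN)}\big).$$
The exponent in the leading term of Qu et al. (2022) therefore cannot be improved, even at $\sigma_l=0$. Its coefficient must also grow with $\sigma$, whatever the perturbation radius or momentum parameter. The exponent in part (b) is that of SPIDER (Fang et al., 2018).

**Remark 4.5.** Our oracle returns sample values, while that of Arjevani et al. (2023) returns the exact value $F(w)$. This difference is necessary. With exact values, finite differences along the $N$ exact directions would recover $\nabla F(w)$ to any precision.

## 5 Conclusion

Accurate gradient directions give the noiseless rate down to the heterogeneity level. A polylogarithmic factor below that level, even exact directions save at most logarithms in the worst case. We leave open whether those logarithms can be removed, and whether Theorem 4.1 holds for $2\le N\le6$. Our instances use rare samples with large gradients, so they do not cover the setting in which every sample loss is $L$-smooth.

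## A Preliminary Lemmas

Fix $\ell\ge2$. For a sign string $v\in\{\pm1\}^k$ of length $|v|=k\in[\ell]$ and $x\in\mathbb R^\ell$, define
$$r_v(x)=-\frac18\log\sum_{a=1}^{k}\exp\big(-8\,[v_ax_a-(k-a)]\big).$$
Write $v\preceq v'$ if $v$ is a prefix of $v'$, possibly equal to it. Derivatives are measured in operator norm.

**Lemma A.1** (Soft minimum).

1. The numbers $v_a\partial_ar_v$, for $a\le k$, are nonnegative and sum to 1. The derivatives of $r_v$ of orders one to three are bounded by an absolute constant.
2. For all $a\le k$, we have $r_v(x)\le v_ax_a-(k-a)$, strictly if $k\ge2$.
3. If $k\ge2$ and $u$ is the prefix of $v$ of length $k-1$, then $e^{-8r_v}=e^{-8(r_u-1)}+e^{-8v_kx_k}$. In particular, $r_v\le r_u-1$.

*Proof.* The numbers $v_a\partial_ar_v$ are the normalized terms of the sum. Under these weights, the derivatives along unit vectors are constant multiples of joint cumulants of variables bounded by 1. This proves part 1. Part 2 follows by keeping one term of the sum, and part 3 by separating the last term. $\square$

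**Lemma A.2** (Known rates).

1. (Ghadimi and Lan, 2013.) Let $F$ be $L$-smooth with initial gap at most $\Delta$. Run $R$ steps of SGD with a suitable step size and unbiased gradients of variance at most $V$. A random iterate satisfies $\mathbb E\|\nabla F(\hat w)\|^2=O(L\Delta/R+\sqrt{L\Delta V/R})$.
2. (Carmon et al., 2020.) For every randomized algorithm making $n$ exact first-order queries, there is an $L$-smooth $F$ with initial gap at most $\Delta$, in sufficiently high dimension, for which $\mathbb E\|\nabla F(\hat w)\|=\Omega(\sqrt{L\Delta/n})$.

## B Analysis of the Error Floor

### B.1 Proof of Theorem 3.1

Fix $w$ and let $u_i$ be the mean of client $i$'s normalized stochastic gradient. Then $\|u_i\|\le1$, and expanding the square in Assumption 3 gives $\langle u_i,\nabla F_i\rangle\ge\cos\alpha\,\|\nabla F_i\|$. Hence
$$\frac1N\sum_i\langle u_i,\nabla F\rangle\overset{(a)}{\ge}\frac{\cos\alpha}{N}\sum_i\|\nabla F_i\|-\sigma_g\overset{(b)}{\ge}\cos\alpha\,\|\nabla F\|-\sigma_g,$$
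where (a) uses Assumption 2 and (b) is the triangle inequality. Each step has length at most $\eta$, so smoothness gives
$$\mathbb EF(w^{r+1})\le\mathbb EF(w^r)-\eta\big(\cos\alpha\,\mathbb E\|\nabla F(w^r)\|-\sigma_g\big)+L\eta^2/2.$$
Sum over $r$ and use $\Delta/(\eta R)+L\eta/2=\sqrt{2L\Delta/R}$. $\square$

### B.2 Proof of Theorem 3.2

We hide the mean in a rare event, as in Bahadur and Savage (1956). By continuity, we may assume $G<\sigma_g\max\{1,\tan\alpha\}$.

Let $h(0)=0$ and $h'(x)=\max\{-G,\min\{G,Lx\}\}$. Put $q=\lfloor L\Delta/(2G^2)\rfloor+1$ and draw $z$ uniformly from $\{2Gk/L:k=0,\dots,q-1\}$. On $\mathbb R^2$, let $F(w)=h(w_1-z)$. Then $F(0)-\inf F\le Gz\le\Delta$. At any fixed $w$, we have $\|\nabla F(w)\|=G$ for all but at most one value of $z$.

Give half of the clients $s_i=1$ and the others $s_i=-1$. Let $\xi\sim\mathrm{Bernoulli}(p)$.

*Case $G<\sigma_g$.* Set
$$F_i(w,\xi)=s_i(\sigma_g-G)w_1+\frac{\xi}{p}\big(F(w)+s_iGw_1\big).$$
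Its mean is $F+s_i\sigma_gw_1$. Every sample gradient is a positive multiple of $s_ie_1$, so Assumptions 1–3 hold with exact directions.

*Case $G<\sigma_g\tan\alpha$.* Set
$$F_i(w,\xi)=s_i\sigma_gw_2+\frac{\xi}{p}F(w).$$
Assumptions 1 and 2 hold. When $\xi=0$, the cosine between the sample gradient and its mean is at least $\sigma_g/\sqrt{\sigma_g^2+G^2}>\cos\alpha$. When $\xi=1$, it is positive. So Assumption 3 holds for all small $p$.

In both cases the clients average to $F$. Run the algorithm with every sample replaced by $0$. The output of this run is independent of $z$, and the true run differs from it with probability at most $np$. Averaging over $z$,
$$\mathbb E\|\nabla F(\hat w)\|\ge G(1-1/q-np).$$
Let $p\to0$ and use $1/q\le2G^2/(L\Delta)$. $\square$

## C Lower Bound for Exact Directions

### C.1 Description of the Instance and Key Lemmas

Fix three infinitely differentiable functions on $\mathbb R$:

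- $\omega$ equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$, with $\omega'<0$ on $(0,1)$.
- $\kappa$ is 1-periodic with values in $[0,1]$. It equals 1 within distance $1/4$ of $\mathbb Z$, and 0 at distance at least $1/3$.
- $\varphi$ is 1-periodic, with $\varphi'=-1$ within distance $1/3$ of $\mathbb Z$.

Let $\psi(t)=1-\omega((2t+1)/4)$. It increases from 0 at $t=-1/2$ to 1 at $t=3/2$. Put
$$c_0=\min\Big\{1,\min_{[-1/4,1]}\psi'\Big\}>0,\qquad\lambda=\frac{c_0}{2\ell}.$$
In this appendix, $O(\cdot)$ hides constants that depend only on $\omega,\kappa,\varphi$.

**Global loss.** Let $w=(w_1,\dots,w_T)\in(\mathbb R^\ell)^T$, and let $\theta_1,\dots,\theta_T\in\{\pm1\}^\ell$ be the secrets. Write $t_j=r_{\theta_j}(w_j)$. For a constant $M\ge1$ to be fixed in Lemma C.3, define
$$U=\sum_{j=1}^T\Big(\lambda\sum_{a=1}^\ell\sqrt{1+w_{j,a}^2}+M\omega(t_j/4)\Big),\qquad Y=\frac{\|\nabla U\|^2}{M^2},\qquad Z=\frac UM.$$
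For $j\in[T]$, $s\in\{0,1\}$ and sign strings $v$ with $1\le|v|\le\ell$, define
$$\begin{aligned}
\Gamma_j&=\omega(t_j-1)\;\omega\Big(\sum_{j'<j}\omega(t_{j'}-2)^2\Big),\\
A_{j,s}&=\Gamma_j\;\omega(Y-1)\;\kappa(Z-s/2),\\
B_{j,s,v}&=\psi\big(r_v(w_j)\big)\;\psi\big((\ell+2)A_{j,s}-|v|\big),\\
P_s&=M\,\omega(Y-2)\;\varphi(Z-s/2).
\end{aligned}$$
Here $A_{j,s}$ switches on block $j$, $B_{j,s,v}$ is the step of node $v$, and $P_s$ is the periodic correction. The global loss is
$$F=U-Q,\qquad Q=\sum_{j,s}\ \sum_{v\preceq\theta_j}B_{j,s,v}.$$

If $\Gamma_j>0$, then $t_j<2$ and $t_{j'}>2$ for all $j'<j$. Hence
$$\text{at each } w,\ \text{at most one } \Gamma_j \text{ is positive.}\tag{2}$$
If $A_{j,s}>0$, then $Y<2$ and $Z-s/2$ is within $1/3$ of an integer. Hence
$$A_{j,s}(w)>0\ \Longrightarrow\ \nabla(U+P_s)(w)=0.\tag{3}$$

**Clients.** The *color* of $(j,s,v)$ is the pair $(s,\ \sum_av_a\bmod3)$, so there are six colors. Let $I_\gamma$ be the set of triples of color $\gamma$, and let $s(\gamma)$ be the first component of $\gamma$. Put $N_0=\lfloor N/7\rfloor$ and $m=N/N_0\le13$, and define
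$$D_\gamma=P_{s(\gamma)}-m\sum_{(j,s,v)\in I_\gamma}B_{j,s,v}.$$
A sample is a vector $\xi$ of $T$ independent $\mathrm{Bernoulli}(p)$ bits. Each color $\gamma$ gets $N_0$ clients, with sample loss
$$F_i(\cdot,\xi)=U+D_\gamma-\frac mp\sum_{(j,s,v)\in I_\gamma,\ v\preceq\theta_j}\xi_jB_{j,s,v}.\tag{4}$$
The remaining $N-6N_0\ge N_0$ clients have the noiseless loss
$$F_i(\cdot,\xi)=U-\frac{N_0}{N-6N_0}\sum_\gamma D_\gamma.\tag{5}$$
The terms $D_\gamma$ cancel in the average, and $mN_0=N$. Thus $\frac1N\sum_i\mathbb EF_i(\cdot,\xi)=F$.

**Lemma C.1** (Separated steps). Let
$$W_{j,s,v}=\Big\{w:\ -\tfrac12<\min\{r_v(w_j),\ (\ell+2)A_{j,s}(w)-|v|\}<\tfrac32\Big\}.$$
Outside $W_{j,s,v}$, the gradient and Hessian of $B_{j,s,v}$ vanish. Inside it, $A_{j,s}>0$. Distinct triples of the same color have disjoint sets $W$.

*Proof.* If the minimum is at most $-1/2$, one factor of $B_{j,s,v}$ vanishes together with all its derivatives. If the minimum is at least $3/2$, both factors have vanishing derivatives. Inside $W_{j,s,v}$, we have $(\ell+2)A_{j,s}>|v|-1/2>0$.

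Now let $w\in W_{j,s,v}\cap W_{j',s,v'}$ for distinct triples, with $|v|\le|v'|$. By (2), $j=j'$, so $v\neq v'$.

Suppose $v\preceq v'$. By Lemma A.1(3), the minimum for $v'$ is smaller than that for $v$ by at least $|v'|-|v|$. Both lie in an open interval of length 2, so $|v'|=|v|+1$. The sums of the two strings then differ by 1.

Otherwise, let $a$ be the first position at which the strings differ. Lemma A.1(2) gives
$$-1<r_v(w_j)+r_{v'}(w_j)\le-(|v|-a)-(|v'|-a).$$
So $|v|=|v'|=a$, and the sums differ by 2. In both cases the colors differ. $\square$

**Lemma C.2** (Bounded derivatives). Uniformly in $T$, $\theta$ and $M\ge1$,
$$\|\nabla^2U\|,\ \|\nabla P_s\|,\ \|\nabla^2P_s\|=O(M),\qquad\|\nabla B_{j,s,v}\|=O(\ell),\qquad\|\nabla^2B_{j,s,v}\|=O(\ell^2).$$

*Proof.* The function $U$ is a sum of functions of separate blocks. By Lemma A.1(1), its second and third derivatives are $O(M)$. On $\{Y\le3\}$ we also have $\|\nabla U\|\le\sqrt3M$. On this set, therefore, $\nabla Z$, $\nabla^2Z$ and
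$$\nabla Y=\frac{2\nabla^2U\,\nabla U}{M^2},\qquad\nabla^2Y=\frac{2(\nabla^2U)^2+2\nabla^3U[\nabla U]}{M^2}$$
are all $O(1)$. On $\{Y>3\}$, both $A_{j,s}$ and $P_s$ vanish identically. This proves the bounds for $P_s$.

Let $X_j=\sum_{j'<j}\omega(t_{j'}-2)^2$. Its summands depend on separate blocks, so $\|\nabla X_j\|^2=O(X_j)$ and $\|\nabla^2X_j\|=O(1)$. Since $\omega(X_j)$ vanishes for $X_j\ge1$, the first two derivatives of $\Gamma_j$ are $O(1)$. The product rule gives the same for $A_{j,s}$, and the chain rule gives the bounds for $B_{j,s,v}$. $\square$

**Lemma C.3** (No early stationary point). One can take $M=C\ell$, for an absolute constant $C$, so that $\|\nabla F(w)\|\ge\lambda/17$ whenever $\min_jt_j<3$.

*Proof.* By Lemmas C.1 and C.2, at most six terms contribute to $\nabla Q$, so $\|\nabla Q\|\le C_1\ell$ for an absolute constant $C_1$.

On $\{Y<1\}$ we have
$$Q=\sum_{j,s,k}\psi(r_{j,k})\,\psi\big((\ell+2)\Gamma_j\kappa(Z-s/2)-k\big),$$
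where $r_{j,k}=r_v(w_j)$ for the prefix $v$ of $\theta_j$ of length $k$. Regard the right side as a function of separate variables $r_{j,k}$, $t_j$ and $Z$. After enlarging $C_1$ if needed, its partial derivatives satisfy
$$\partial_{r_{j,k}}Q\ge0,\qquad|\partial_ZQ|,\ |\partial_{t_j}Q|\le C_1\ell,\qquad\partial_{t_j}Q=0\ \text{ unless }1<t_j<3.\tag{6}$$
For the middle bound, (2) shows that only one block contributes, and for each $s$ at most two values of $k$ give the second factor a nonzero derivative. The last claim holds because $t_j$ enters only through $\omega(t_j-1)$ and $\omega(t_j-2)$.

The constant $C_1$ does not depend on $M$. We can therefore choose $C\geq 1$ so that
$$M\ge2C_1\ell,\qquad\frac M8\min_{[1/4,3/4]}|\omega'|\ge C_1\ell+1.\tag{7}$$
If $Y\ge1$, then $\|\nabla F\|\ge M-C_1\ell\ge M/2$, which suffices.

Suppose $Y<1$. Let $j$ be the first index with $t_j<3$, and use the coordinates $y_a=\theta_{j,a}w_{j,a}$. The chain rule gives
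$$\frac{\partial F}{\partial y_a}=\frac{\mu\lambda y_a}{\sqrt{1+y_a^2}}-b\,\frac{\partial t_j}{\partial y_a}-\sum_k(\partial_{r_{j,k}}Q)\frac{\partial r_{j,k}}{\partial y_a},\tag{8}$$
where
$$\mu=1-\frac{\partial_ZQ}{M},\qquad b=\frac{\mu M}{4}|\omega'(t_j/4)|+\partial_{t_j}Q.$$
By (6) and (7), $\mu\in[1/2,3/2]$ and $b\ge0$, with $b\ge1$ if $1\le t_j<3$. By Lemma A.1(1), the gradients of $t_j$ and $r_{j,k}$ in $y$ are probability vectors. All subtracted terms in (8) are thus nonnegative. There are three cases.

*Case 1: some $y_a\le-1/8$.* Then (8) is at most $-\lambda/(2\sqrt{65})\le-\lambda/17$.

*Case 2: $t_j\ge1$.* Choose $a$ with $\partial t_j/\partial y_a\ge1/\ell$. Then (8) is at most $3\lambda/2-1/\ell\le-\lambda/2$.

*Case 3: $t_j<1$ and all $y_a>-1/8$.* The choice of $j$ gives $\Gamma_j=1$. Also $\kappa(Z-s/2)=1$ for at least one $s$. Since $\psi(\ell+2-k)=1$, we obtain $\partial_{r_{j,k}}Q\ge\psi'(r_{j,k})$ for every $k$.

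Let $k$ be the first index with $r_{j,k}\le1$. It exists because $r_{j,\ell}=t_j$. If $k=1$, then $r_{j,k}=y_1>-1/8$. If $k>1$, Lemma A.1(3) gives $e^{-8r_{j,k}}\le1+e\le e^2$. In both cases $r_{j,k}\in[-1/4,1]$, so $\partial_{r_{j,k}}Q\ge c_0$. Choose $a$ with $\partial r_{j,k}/\partial y_a\ge1/\ell$. Then (8) is at most $3\lambda/2-c_0/\ell=-\lambda/2$. $\square$

From now on, $M=C\ell$.

**Lemma C.4** (Exact directions and parameters). Every sample gradient is a positive multiple of its client's true gradient. Moreover, for an absolute constant $C_2$:

1. Each $F_i$ is $C_2\ell^2$-smooth, and $\|\nabla F_i-\nabla F\|\le C_2\ell$.
2. The variance of each stochastic gradient is at most $C_2^2\ell^2(1-p)/p$.
3. $\mathbb E\|\nabla F_i(w,\xi)-\nabla F_i(w',\xi)\|^2\le C_2^2\ell^4\|w-w'\|^2/p$.
4. $F(0)-\inf F\le C_2\ell T$.

*Proof.* The clients in (5) have no noise. Consider a client of color $\gamma$. If $w$ lies in no set $W$ of that color, its sample gradient does not depend on $\xi$. Otherwise, by Lemma C.1, $w$ lies in exactly one such set $W_{j,s,v}$, and $A_{j,s}(w)>0$. Then (3) and (4) give
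$$\nabla F_i(w,\xi)=-m\Big(1+\mathbb 1\{v\preceq\theta_j\}\frac{\xi_j}{p}\Big)\nabla B_{j,s,v}(w).$$
This is a positive multiple of its mean. Together with Lemma C.2, the formula also proves part 2.

At any point, at most six functions $B$ have a nonzero gradient or Hessian. By Lemma C.2, the gradients of $F_i-U$ and $F-U$ are $O(\ell)$, and the Hessian of $F_i$ is $O(\ell^2)$. This proves part 1.

Similarly, $\|\nabla^2F_i(w,\xi)\|=O(\ell^2)(1+\xi_j/p)$ for an index $j$ that does not depend on $\xi$. The second moment of this quantity is $O(\ell^4/p)$. Integrating along the segment from $w$ to $w'$ and applying Jensen's inequality proves part 3.

Finally, $U\ge\lambda\ell T$ and $U(0)\le\lambda\ell T+MT$, while (2) gives $0\le Q\le2\ell$. This proves part 4. $\square$

**Lemma C.5** (Slow discovery). Let $T\ge4np$ and $2^\ell\ge4(n+1)T$. Draw the secrets independently and uniformly. For every $n$-query algorithm, the output has $t_T<0$ with probability at least $1/2$.

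*Proof.* Say that $w$ *hits* block $j$ if $\theta_{j,a}w_{j,a}>0$ for all $a$. If $w$ does not hit block $j$, Lemma A.1(2) gives $t_j<0$. In a neighborhood of $w$, we then have
$$\omega(t_j/4)=\omega(t_j-1)=\omega(t_j-2)=1.$$

For $J\in[T]$, let $F_i^J(\cdot,\xi)$ be the loss obtained by replacing $t_J,\dots,t_T$ with the constant $-1$ in $U$ and in every $\Gamma_j$. All other functions are then built from these as before. This loss has two properties.

- If $w$ hits none of the blocks $J,\dots,T$, then $F_i^J(\cdot,\xi)=F_i(\cdot,\xi)$ near $w$.
- The function $F_i^J(\cdot,\xi)$ is determined by $\xi_1,\dots,\xi_J$, by $\theta_1,\dots,\theta_{J-1}$, and, only when $\xi_J=1$, by $\theta_J$.

The first follows from the display above. For the second, the replacement makes $\Gamma_j$, and hence $B_{j,s,v}$, vanish for all $j>J$. The functions $U$ and $P_s$, and the remaining $B_{j,s,v}$, involve only $\theta_1,\dots,\theta_{J-1}$. So $\theta_J$ appears only through the condition $v\preceq\theta_J$ in (4), in terms multiplied by $\xi_J$.

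Simulate the algorithm on the same samples with a counter $J$, starting at 1. Answer each query from $F_i^J$, reading bits $1,\dots,J$ of the requested sample. If $\xi_J=1$, increase $J$ by one after answering. Stop if $J$ reaches $T+1$.

Between queries, condition on the algorithm's random seed, the bits read so far, and $\theta_1,\dots,\theta_{J-1}$. By the second property, these determine the next query or the output. The secrets $\theta_J,\dots,\theta_T$ and the unread bits have not been used, so they keep their original distribution.

Every bit of index $J$ read so far is zero, since otherwise the counter would have moved. Each query therefore increases the counter with conditional probability at most $p$, even if it reuses a sample. By Markov's inequality, the counter reaches $T+1$ with probability at most $np/T\le1/4$.

Each query point, and the output, hits one of the current blocks $J,\dots,T$ with conditional probability at most $T2^{-\ell}$. The probability of any such hit is at most $(n+1)T2^{-\ell}\le1/4$.

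With probability at least $1/2$, neither event occurs. By the first property and induction over the queries, the simulated and true runs then coincide. Their output does not hit block $T$, so $t_T<0$. $\square$

### C.2 Proof of Theorem 4.1

Let $\epsilon$ be the minimum that appears in the part being proved. Set
$$p=\min\{1,\epsilon^2/\sigma^2\},\qquad T=\lceil4np\rceil,\qquad\ell=\lceil\log_2(4(n+1)T)\rceil.$$
Then $T\le4n$ and $\ell=O(\log n)$. Let $L'=L$ in part (a) and $L'=L\sqrt p$ in part (b). We claim that
$$T\epsilon^2\le\epsilon^2+4np\epsilon^2\le5L'\Delta.\tag{9}$$
In part (a), $\epsilon^2\le L\Delta$ and $np\epsilon^2\le n\epsilon^4/\sigma^2\le L\Delta$. In part (b), the bounds $\epsilon^2\le L\Delta$ and $\epsilon\le L\Delta/\sigma$ give $\epsilon^2\le L\Delta\sqrt p$. Also $np\epsilon^2\le\sqrt p\,n\epsilon^3/\sigma\le L\Delta\sqrt p$. This proves (9).

Put $\tau=\epsilon/(3C_2\ell^{3/2})$ and rescale the instance:
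$$\hat F_i(w,\xi)=\frac{\tau^2C_2\ell^2}{L'}\,F_i\Big(\frac{L'w}{\tau C_2\ell^2},\xi\Big).$$
This multiplies gradients by $\tau$ and Hessians by $L'/(C_2\ell^2)$. By Lemma C.4:

- The directions are exact, so $\sigma_l=0$.
- Each client is $L'$-smooth, and $L'\le L$.
- The heterogeneity is at most $\tau C_2\ell\le\epsilon\le\sigma_g$.
- The variance is at most $\epsilon^2(1-p)/p\le\sigma^2$.
- The initial gap is at most $T\epsilon^2/(9L')$, which is at most $\Delta$ by (9).
- In part (b), the mean-square smoothness constant is at most $L'/\sqrt p=L$.

The instance is thus admissible for every choice of the secrets. Its dimension is $\ell T=O(n\log n)$. Its sample losses are infinitely differentiable, and they are bounded below because $U\ge0$ and all other terms are bounded.

An algorithm for the rescaled instance yields one for the original instance with the same number of queries. Averaging over the secrets, Lemmas C.3 and C.5 give
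$$\mathbb E\|\nabla\hat F(\hat w)\|\ge\frac12\cdot\frac{\tau\lambda}{17}=\Omega\Big(\frac{\epsilon}{\ell^{5/2}}\Big).$$
Some fixed choice of the secrets attains at least this average. $\square$

### C.3 Proof of Corollary 4.2

For the lower bound, combine Theorem 4.1(a) with Lemma A.2(2), applied to identical noiseless clients.

For the upper bound, choose the best of three methods from the known parameters.

- Outputting $0$ gives error at most $\sqrt{2L\Delta}$.
- Method (1) with $S=1$ and a random output gives at most $2\sigma_g+2\sqrt{2L\Delta/n}$, by Theorem 3.1 and $\cos\alpha\ge1/2$.
- SGD with a uniformly random client has variance at most $\sigma^2+\sigma_g^2\le2\sigma^2$. By Lemma A.2(1) and Jensen's inequality, its error is $O(\sqrt{L\Delta/n}+(L\Delta\sigma^2/n)^{1/4})$.

For the statement about rounds, run either (1) or minibatch SGD for $R$ steps, or output $0$. With full participation, minibatch SGD has variance at most $\sigma^2/(KN)$, and the same three estimates give the claim. $\square$
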